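# Action Dependencies and the Optimal McDiarmid Inequality for Networked Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples are often built from shared independent sources. If each source enters at most $k$ of the $n$ examples, sums satisfy Hoeffding's inequality with a loss of only $k$. For general functions with bounded differences, the existing inequalities need further sparsity and can be vacuous already at $k=2$. We determine the optimal inequality. We treat examples as agents and keep a separate value for every assignment of their actions. We prove that a deviation of $\varepsilon n$ has probability at most $\exp(-(\varepsilon/15)^{k+1}n)$, however many sources each example reads. For fixed $k\ge2$, the optimal exponent has order $n\varepsilon^{k+1}\log(1/\varepsilon)$, and the largest standard deviation has order $(n^k/\log n)^{1/(k+1)}$. We also find the optimal rate for every in-degree of the action dependency graph. Finally, the law of large numbers holds for all such functions if and only if $k=o(\log n)$.

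## 1 Introduction

McDiarmid's inequality [2] states that a function of $n$ independent examples with bounded differences fluctuates by $O(\sqrt n)$. It underlies Rademacher bounds, stability bounds and the analysis of data poisoning. Independence fails for networked data. An interaction appears in the records of both participants, and a rating appears in the profiles of both the user and the item.

Such examples form a *read-$k$ family*: they are functions of independent sources, and each source is read by at most $k$ examples. Sums of these examples concentrate at scale $\sqrt{kn}$ [3, 4]. For nonlinear functions, the known bounds require that each example read few sources [8], or that the dependency graph be close to a forest [9–11]. Neither holds when all pairs of participants interact. This leaves a basic question open: does the read-$k$ condition alone imply a McDiarmid inequality, and at what rate?

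Our approach has a parallel in the work of Ding, Tang and Jing [1] on multi-agent reinforcement learning. They require a one-agent optimality condition under every assignment of the relevant agents' actions, including assignments that are never played. Induction then turns these conditions into a global guarantee. They also identify the relevant agents as those on the boundary of a suffix of the coordination graph.

In our setting an agent's action is to be *open* or *closed*, and a source can be changed for free only if all its readers are open. Keeping a value for every set of open agents gives a one-step inequality that can be chained over arbitrarily many sources. Their boundary condition then localizes the result.

We make three contributions.

(i). We prove a McDiarmid inequality for all read-$k$ families, with absolute constants and no further assumption on the network.

(ii). For fixed $k$, we determine the worst-case logarithmic moment generating function up to constant factors, for every in-degree of the action dependency graph.

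(iii). We show that the law of large numbers fails exactly when $k$ reaches order $\log n$. For sums, this happens at order $n$.

## 2 Related Work

**Sums of dependent variables.** Gavinsky, Lovett, Saks and Srinivasan [3] bound the probability that a read-$k$ sum of bits exceeds its mean by $\varepsilon n$ by $e^{-2\varepsilon^2n/k}$. Wang, Guo and Ramon [4] develop such bounds for learning from networked examples. Janson [5] treats sums under a dependency graph. Later work on read-$k$ sums allows negatively dependent sources [6] or limited independence [7].

**Functions with bounded differences.** If each example reads at most $\ell$ sources, McDiarmid's inequality applied to the sources gives $e^{-2\varepsilon^2n/(k\ell)}$. Paulin [8] studies this regime under the name hypergraph dependence. Zhang, Liu, Wang and Wang [9] give a bound in terms of forest complexity; see also [10, 11]. With one source for each pair of examples, these bounds allow fluctuations of order $n$. Vertex exposure [12] does not apply, since changing all sources of one example can change every other example.

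**Techniques.** From [1] we take the graph condition. Their optimality theorem is not used. Our relaxation of the function is the usual infimal convolution. Lemma C.3 is a form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [13], for which we include a proof. The change of measure in Lemma C.1 is related to Marton's coupling [14] and to $p$-tampering [15].

## 3 Preliminary

Let $X_1,\dots,X_T$ be independent *sources*, and let $[n]$ be the set of *agents*. Source $t$ has a set of readers $R_t\subseteq[n]$ with $|R_t|\le k$. Agent $i$ holds an example $Z_i$, which is a function of $(X_t)_{t:\,i\in R_t}$. There is no bound on $T$. For source vectors $x,y$, put
$$R(x,y)=\bigcup_{t:\,x_t\ne y_t}R_t .$$

**Definition 3.1 (Admissible Function).** A measurable function $F$ of the sources is *admissible* if $|F(x)-F(y)|\le|R(x,y)|$ for all $x,y$.

If $f$ changes by at most one when one example is replaced, then $f(Z_1,\dots,Z_n)$ is admissible. On finite spaces every admissible function arises this way: let $Z_i$ list the sources read by $i$, and take a Lipschitz extension in the Hamming metric.

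### 3.1 Coordination Graph

The *coordination graph* joins two agents if they read a common source. For $S\subseteq[n]$, let $N_c(S)$ be the set of agents outside $S$ that have a neighbor in $S$.

### 3.2 Action Dependency Graph

**Definition 3.2 (Width).** Given an indexing of the agents, the *action dependency graph* (ADG) prescribed in [1] gives agent $i$ the parents
$$N_d(i)=N_c(\{i,\dots,n\}).\tag{1}$$
The family has *width at most $w$* if some indexing has $|N_d(i)|\le w-1$ for all $i$.

Every family has width at most $n$.

## 4 ADG with Concentration Guarantee

### 4.1 Pairwise Interactions

An informal example shows why the scale $\sqrt n$ cannot survive. Take a random graph with about $n^{4/3}$ edges. Put a fair bit on each edge, read by its two endpoints. The sum of the bits fluctuates by about $n^{2/3}$.

Up to logarithms, a set of $m\le n^{2/3}$ agents spans only $O(m)$ edges. Moving the sum by one standard deviation therefore alters about $n^{2/3}$ examples. The number of examples that must be altered to bring the sum below its median is an admissible function, and it fluctuates on this scale. Lemma D.1 makes the construction precise.

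### 4.2 Concentration Guarantee

**Theorem 4.1 (Concentration on every network, proof in Appendix B).** Let $k\ge1$ and let $F$ be admissible. For all $\lambda,\varepsilon>0$,
$$\log\mathbb E e^{\lambda(F-\mathbb EF)}\le e^2n\lambda^{1+1/k},\qquad 
\mathbb P(F-\mathbb EF\ge\varepsilon n)\le\exp\!\big(-(\varepsilon/15)^{k+1}n\big).$$

The lower tail follows by applying the theorem to $-F$. For $k\ge2$, the bound can be improved by exactly one logarithm. Define
$$\psi(\lambda)=\lambda\Big(\frac{\lambda}{\log(e/\lambda)}\Big)^{1/k},\qquad 
\sigma_w=\Big(\frac{w^k}{\log(ew)}\Big)^{1/(k+1)} .$$
The constants $c_k,C_k$, and those implicit in $\asymp_k$, are positive and depend only on $k$.

**Theorem 4.2 (Optimal rate, proof in Appendices C and D).** Let $k\ge2$, $1\le w\le n$ and $0<\lambda\le1$. Over all read-$k$ families of width at most $w$ and all admissible $F$,
$$\sup\,\log\mathbb E e^{\lambda(F-\mathbb EF)}\asymp_k n\min\Big\{\frac{\lambda^2\sigma_w^2}{w},\ \psi(\lambda)\Big\},
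\qquad \sup\,\operatorname{Var}F\asymp_k\frac nw\,\sigma_w^2 .$$

**Corollary 4.3 (Tails and threshold, proof in Appendix D).**

(a) For $k\ge2$ and $0<\varepsilon\le1$, every admissible $F$ satisfies
$$\mathbb P(F-\mathbb EF\ge\varepsilon n)\le\exp\!\big(-c_kn\varepsilon^{k+1}\log(e/\varepsilon)\big).$$
The exponent is optimal up to the value of $c_k$ whenever $\sigma_n/(80n)\le\varepsilon\le1/80$.

(b) Let $k=k(n)$. Then $(F_n-\mathbb EF_n)/n\to0$ in probability for every sequence of read-$k(n)$ families and admissible $F_n$ if and only if $k(n)=o(\log n)$.

*Remark 4.4.* For $k=2$ and an unrestricted network, the largest standard deviation has order $n^{2/3}/(\log n)^{1/3}$. At width $w$, the largest variance has order $nw^{1/3}/\log^{2/3}(ew)$.

### 4.3 Unequal Differences

For nonnegative weights, write $c(S)=\sum_{i\in S}c_i$.

**Theorem 4.5 (Weighted inequality, proof in Appendix E).** If $|F(x)-F(y)|\le c(R(x,y))$ for all $x,y$, then for all $\lambda>0$,
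$$\log\mathbb E e^{\lambda(F-\mathbb EF)}\le C_k\sum_i(\lambda c_i)^{1+1/k}.$$

Thus the norm $\|c\|_2$ in McDiarmid's inequality becomes $\|c\|_{1+1/k}$. By Theorem 4.2, no larger exponent is possible.

## 5 Action-Dependent Values

We now give the construction behind the upper bounds. We may assume that the sources take finitely many values (Appendix A). For a set $H\subseteq[n]$ of open agents, define
$$F_H(x)=\max_y\{F(y)-|R(x,y)\setminus H|\},\qquad V_t(H)=\mathbb E[F_H(X)\mid X_1,\dots,X_t].$$
Here $F_H(x)$ is the best payoff obtainable by altering $x$ when only closed agents charge for a change in their examples.

Let $\nu$ be the law of $H$ when each agent opens independently with probability $\theta\in(0,1)$. Define a potential and a probability distribution on actions by
$$\Phi_t=-\log\sum_H\nu(H)e^{-V_t(H)},\qquad \mu_t(H)=\nu(H)e^{\Phi_t-V_t(H)} .$$

**Lemma 5.1 (Properties of the values, proof in Appendix B).**

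(a) $F\le F_H\le F+|H|$. Consequently $\Phi_T\ge F$ and $\Phi_0\le\mathbb EF+\theta n$.

(b) $|F_H(x)-F_H(y)|\le|R(x,y)\setminus H|$. The same holds for $V_t(H)$ as a function of the first $t$ sources.

(c) A set $H\sim\mu_t$ can be coupled to contain a set that includes each agent independently with probability $\theta/e$.

By (b), revealing source $t$ does not move $V_t(H)$ when all its readers are open. By (c), this event has probability at least $(\theta/e)^k$ after every history. Any movement of the potential therefore forces the values for different actions to move by different amounts. Since the potential is concave in these values, it acquires a downward drift that pays for its fluctuations.

## 6 Consequences for Learning

Put $r(\delta)=15\,n^{k/(k+1)}\log^{1/(k+1)}(1/\delta)$. By Theorem 4.1, an admissible function exceeds its mean by $r(\delta)$ with probability at most $\delta$.

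### 6.1 Uniform Deviations and Stability

For a class of $[0,1]$-valued losses, the uniform deviation $\sup_h\frac1n\sum_i(h(Z_i)-\mathbb Eh(Z_i))$ is within $r(\delta)/n$ of its mean with probability at least $1-2\delta$.

The generalization gap of a $\beta$-uniformly stable algorithm [16], with stability measured by replacing one example, has differences at most $2\beta+1/n$. It is therefore within $(2\beta+1/n)r(\delta)$ of its mean with the same probability. In both cases the mean must be bounded separately.

### 6.2 Poisoning with Cross-Checked Records

For independent examples, $O(\sqrt n)$ corruptions suffice to force an event of constant probability [17]. Suppose instead that each source is recorded by $k$ agents, and that it can be altered only if all of them are corrupted.

Let $E$ be an event of probability $p$. Apply both tails of Theorem 4.1 to $F(x)=\min_{y\in E}|R(x,y)|$. With probability at least $1-\delta$, corrupting $r(p)+r(\delta)$ agents suffices to force $E$. For constant $p$ and $\delta$, cross-checking can therefore raise the necessary budget to order $n$ only if $k=\Omega(\log n)$.

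## 7 Conclusion

The read-$k$ condition alone implies concentration of functions with bounded differences. For fixed $k$ and equal differences, we found the optimal rate at every ADG width. The constants are not optimized, and the weighted inequality does not include the logarithmic improvement.

## A Conventions

An admissible function has oscillation at most $n$. Sources without readers do not affect it and can be deleted. Fixing some sources, or averaging over them, preserves admissibility.

Admissibility is also preserved by conditioning on a finite partition of each source space. To compare two tuples of cells, couple the sources to agree wherever the cells agree. By bounded martingale convergence, it therefore suffices to prove the upper bounds on finite spaces. The same remarks apply with weights.

For $k\ge2$, the sequence $\sigma_w$ increases from $\sigma_1=1$, with $\sigma_{w+1}\le2\sigma_w$ and $w^{1/3}\le\sigma_w\le w$. Hence
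$$\psi(1/\sigma_w)=\frac1w\Big(\frac{\log(ew)}{\log(e\sigma_w)}\Big)^{1/k}\in\Big[\frac1w,\frac2w\Big].\tag{2}$$
On $(0,1]$, the function $\psi$ is increasing and $\psi(\lambda)/\lambda^2$ is nonincreasing.

## B Proof of Concentration

**Proof of Lemma 5.1.**

(a) Taking $y=x$ gives $F_H\ge F$. The upper bound follows from $F(y)\le F(x)+|R(x,y)\setminus H|+|H|$. Thus $\Phi_T\ge F$, and Jensen's inequality gives $\Phi_0\le\mathbb E_\nu V_0(H)\le\mathbb EF+\theta n$.

(b) The quantity $|R(x,y)\setminus H|$ satisfies the triangle inequality. This gives the claim for $F_H$, and averaging gives it for $V_t$.

(c) We have $0\le F_{H\cup\{i\}}-F_H\le1$, and the same holds for $V_t$. Given all other actions, the $\mu_t$-probability that $i$ is open therefore equals, for some $u\in[0,1]$,
$$\frac{\theta e^{-u}}{\theta e^{-u}+1-\theta}\ge\frac\theta e.$$
By averaging, this bound also holds given only the earlier agents' actions. Sampling the agents in order gives the coupling. ∎

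Write $\xi_t(H)=V_t(H)-V_{t-1}(H)$ and $\Delta_t=\Phi_t-\Phi_{t-1}$. Then
$$e^{-\Delta_t}=\sum_H\mu_{t-1}(H)e^{-\xi_t(H)}.\tag{3}$$
Given the past, $\xi_t(H)$ has mean zero. By Lemma 5.1(b), $|\xi_t(H)|\le|R_t\setminus H|$.

**Proof of Theorem 4.1.** Set $\theta=e^2\lambda^{1/k}$. If $\theta\ge1$, the first claim follows from $F-\mathbb EF\le n$. Otherwise, fix $X_1,\dots,X_{t-1}$ and put
$$\pi=\mu_{t-1}(R_t\subseteq H)\ge(\theta/e)^k=\lambda e^k .$$
We claim that $\mathbb E e^{\lambda\Delta_t}\le1$. If $\pi=1$, then $\Delta_t=0$.

If $\pi<1$, let $\zeta$ be the average of $\xi_t(H)$ under $\mu_{t-1}(\,\cdot\mid R_t\not\subseteq H)$. It has mean zero, and $|\zeta|\le k$. By (3) and Jensen's inequality,
$$e^{\lambda\Delta_t}\le g(\zeta),\qquad g(z)=\big(\pi+(1-\pi)e^{-z}\big)^{-\lambda}.$$
With $q=(1-\pi)e^{-z}$, we have
$$g''(z)=\lambda q(\pi+q)^{-\lambda-2}(\lambda q-\pi)\le0\qquad\text{for }z\ge-k.$$
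Hence $\mathbb Eg(\zeta)\le g(0)=1$, which proves the claim.

So $e^{\lambda\Phi_t}$ is a supermartingale. Lemma 5.1(a) gives
$$\mathbb Ee^{\lambda F}\le e^{\lambda\Phi_0}\le e^{\lambda\mathbb EF+\lambda\theta n}.$$
For the tail bound, apply Markov's inequality with $\lambda=(\varepsilon/(2e^2))^k$, and use $2e^2<15$. ∎

## C Proof of the Optimal Upper Bound

We first gain the logarithm for $k=2$. We then pass to larger $k$, and finally use the ADG.

Let $k=2$. Merge sources with equal reader sets, and order the sources by their largest reader. Those with largest reader $j$ form *block $j$*. Their reader sets are distinct and have the form $\{i,j\}$ or $\{j\}$. Set
$$L=\log\frac1\theta,\qquad\rho=\frac\theta e,\qquad\kappa=\frac{\rho L}{224},\qquad h=3+\frac8{\sqrt\kappa}.$$
In Lemmas C.1 and C.2, $\theta$ is at most a sufficiently small absolute constant $\theta_0$. Note that $\kappa\to0$ and $h\kappa\to0$ as $\theta\to0$.

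By (3), $|\Delta_t|\le2$ and $\mathbb E[\Delta_t\mid X_{<t}]\le0$. Put $d_t=\Delta_t-\mathbb E[\Delta_t\mid X_{<t}]$. By Lemma 5.1(b), $d_t$ has oscillation at most $2$ in $X_t$, so $|d_t|\le2$.

An *episode* of block $j$ starts at a time $s$, with $X_{\le s}$ fixed. For $t\ge s$ in the block, write
$$\Phi_t-\Phi_s=M_t-A_t,\qquad M_t=\sum_{s<u\le t}d_u .$$
The process $A_t$ is nonnegative and nondecreasing. The episode ends at the first time $\tau$ with $|M_\tau|\ge h$ or $A_\tau\ge1$. If there is no such time, then $\tau$ is the end of the block and the episode is called *final*. In all cases $|M_\tau|\le h+2$ and $A_\tau\le3$.

**Lemma C.1.** If an episode is final with probability at most $1/2$, then $D:=\mathbb EA_\tau\ge\sqrt\theta/192^2$.

*Proof.* We bound the probability of one event from above and from below.

**Step 1: two paths.** For each remaining source $t$ of the block, draw independent values $a,a'$ from its law, and an independent bit $b_t$ with mean $\rho$. Set $X_t=a$. Set $X'_t=a'$ if $b_t=1$, and $X'_t=a$ otherwise. The two paths share the history up to time $s$. Call this law $\mathbb P_0$, and mark quantities computed from $X'$ with a prime.

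Let $G_t=M'_t-M_t$. Let $\tau_*$ be the minimum of $\tau$, $\tau'$ and the first time that $|G_t|>3$. Then $|G_{\tau_*}|\le7$. Define
$$\mathcal B=\{|G_{\tau_*}|>3\}\cup\{A_{\tau_*}\ge1\}\cup\{A'_{\tau_*}\ge1\}.$$

**Step 2: upper bound.** By Lemma 5.1(c), we can couple $H\sim\mu_s$ with the bits so that $R_t\subseteq H\cup\{j\}$ whenever $b_t=1$. We do so independently of all the values $a,a'$. Then $X$ and $X'$ each have the original law, and each is independent of $H$. Lemma 5.1(b) gives $|V'_t(H)-V_t(H)|\le1$.

For each $H$, the process $W_t=V_t(H)-V_s(H)-M_t$ is a martingale. Moreover,
$$|G_t|\le1+|W_t|+|W'_t| .$$
Markov's and Doob's inequalities therefore give $\mathbb P_0(\mathcal B)\le2D+2\mathbb E|W_\tau|$.

Put $\eta=W_\tau+A_\tau=\log(\mu_s(H)/\mu_\tau(H))$. Then $\mathbb E\eta=D$ and $\mathbb Ee^{-\eta}=1$. The negative part of $\eta$ satisfies $\eta_-^2/2\le\eta+e^{-\eta}-1$, so $\mathbb E\eta_-\le\sqrt{2D}$. Hence
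$$\mathbb E|W_\tau|\le\mathbb E|\eta|+D\le2D+2\sqrt{2D}.$$
It follows that
$$\mathbb P_0(\mathcal B)\le\min\{1,\ 6D+4\sqrt{2D}\}\le12\sqrt D.\tag{4}$$

**Step 3: change of measure.** Given the past, let $d'(\cdot)$ be the increment $d'_t$ as a function of $X'_t$. Let $v_t$ be its second moment under the original law. Define $\mathbb Q$ in the same way as $\mathbb P_0$, except that for $t\le\tau_*$ we set $b_t=1$ with probability
$$\rho+\kappa\,\big(d'(a')-d'(a)\big)_+ .$$
Under $\mathbb Q$, given the past, $X_t$ still has its original law. Since $u_+-(-u)_+=u$, the variable $X'_t$ has density $1+\kappa d'$ with respect to that law. Thus $G_t$ has drift $\kappa v_t$, and
$$\kappa\,\mathbb E_{\mathbb Q}\sum_{s<t\le\tau_*}v_t=\mathbb E_{\mathbb Q}G_{\tau_*}\le7.\tag{5}$$

We have $\mathrm{KL}(\mathrm{Ber}(\rho+u)\,\|\,\mathrm{Ber}(\rho))\le2u^2/\rho$ and $\mathbb E(d'(a')-d'(a))_+^2=v_t$. The chain rule and (5) give
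$$\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le14\kappa/\rho=L/16.$$

**Step 4: lower bound.** For $t\le\tau_*$, the conditional $\mathbb Q$-mean of $(M'_t)^2-(M'_{t-1})^2$ is at most $(2h\kappa+1+2\kappa)v_t\le2v_t$. By (5), $\mathbb E_{\mathbb Q}(M'_{\tau_*})^2\le14/\kappa$. Therefore
$$\mathbb Q(|M'_{\tau_*}|\ge h-3)\le14/64<1/4.$$

Suppose that the episode of $X$ is not final and that $\mathcal B$ does not occur. If $\tau_*=\tau$, then $|M_{\tau_*}|\ge h$, so $|M'_{\tau_*}|\ge h-3$. Otherwise $\tau_*=\tau'$ comes before the end of the block, so $|M'_{\tau_*}|\ge h$. The episode of $X$ is nonfinal with $\mathbb Q$-probability at least $1/2$. Hence $\mathbb Q(\mathcal B)\ge1/4$.

Data processing gives
$$\mathbb Q(\mathcal B)\log\frac1{\mathbb P_0(\mathcal B)}\le\mathrm{KL}(\mathbb Q\|\mathbb P_0)+\log2.$$
So $\mathbb P_0(\mathcal B)\ge\theta^{1/4}/16$. Comparing with (4) proves the lemma. ∎

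**Lemma C.2.** Let $k=2$, $K=4\cdot10^5$ and $\lambda=\theta^2L$. Then $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le(K+1)\lambda\theta n$.

*Proof.* For one episode, put $Y=M_\tau-A_\tau-K\theta\,\mathbf 1\{\text{final}\}$. For small $\theta$ we have $|Y|\le2h$ and $2\lambda h\le1$, and also
$$4\lambda h^2\le324\lambda/\kappa=324\cdot224\,e\,\theta\le K\theta/2.$$

Next, $\mathbb EY=-D-K\theta\,\mathbb P(\text{final})\le-K\theta/2$. This is immediate if $\mathbb P(\text{final})\ge1/2$. Otherwise it follows from Lemma C.1, since $\theta$ is small. Therefore
$$\mathbb Ee^{\lambda Y}\le1+\lambda\mathbb EY+4\lambda^2h^2\le1.$$

In each block, run consecutive episodes until a final one occurs; the final episode may be empty. There are at most $T+n$ episodes in total, and exactly $n$ are final. Iterating the conditional inequality gives $\mathbb Ee^{\lambda(\Phi_T-\Phi_0-K\theta n)}\le1$. Now apply Lemma 5.1(a). ∎

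**Lemma C.3.** Let $\theta=1/m$ for an integer $m\ge1$. Let $U$ have independent coordinates, and obtain $U'$ by resampling each coordinate independently with probability $\theta$. For positive functions $f,g$,
$$\mathbb Ef(U)g(U')\ge\big(\mathbb Ef^\theta\,\mathbb Eg^\theta\big)^{1/\theta}.$$

*Proof.* The inequality can be applied one coordinate at a time, so it suffices to treat one coordinate. If $\bar\epsilon$ is the average of $m$ independent fair signs, the power series of $\cosh$ gives
$$\cosh(\theta u)^{m}=\mathbb E\cosh(\bar\epsilon u)\le1+\mathbb E\bar\epsilon^2\,(\cosh u-1)=1-\theta+\theta\cosh u .$$

For independent copies $a,a'$ of the coordinate, write $f(a)g(a')=Se^{u}$, where $S=\sqrt{f(a)g(a)f(a')g(a')}$. Swapping $a$ and $a'$ fixes $S$ and negates $u$. Also $\mathbb ES\le\mathbb E[fg]$. Hence
$$\mathbb Ef(U)g(U')\ge\mathbb E\big[S(1-\theta+\theta\cosh u)\big]\ge\mathbb E\big[(S^\theta\cosh\theta u)^m\big]\ge\big(\mathbb E[S^\theta\cosh\theta u]\big)^m .$$
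The last expectation equals $\mathbb Ef^\theta\,\mathbb Eg^\theta$. ∎

Let $\Gamma_k(\lambda)$ be the supremum of $\lambda^{-1}\log(\mathbb Ee^{\lambda F}\,\mathbb Ee^{-\lambda F})$ over read-$k$ families on $n$ agents and admissible $F$. It is nondecreasing in $\lambda$. By Jensen's inequality, $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le\lambda\Gamma_k(\lambda)$.

**Lemma C.4.** If $k\ge2$, $\theta=1/m$ and $0<\beta\le1$, then $\Gamma_k(\theta\beta)\le\Gamma_{k-1}(\beta)+2\theta n$.

*Proof.* Group the sources by their largest reader. Open each agent independently with probability $\theta$, and obtain $X'$ from $X$ by resampling the groups of the open set $H$.

Fix $H$ and all other groups. By Lemma 5.1(b), $F_H$ is admissible as a function of the resampled sources, with reader sets $R_t\setminus H$ of size at most $k-1$. By Lemma 5.1(a), $F(X)-F(X')\le F_H(X)-F_H(X')+|H|$. Thus
$$\mathbb Ee^{\beta(F(X)-F(X'))}\le e^{\beta\Gamma_{k-1}(\beta)}\,\mathbb Ee^{\beta|H|}\le e^{\beta\Gamma_{k-1}(\beta)+2\beta\theta n}.$$
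By Lemma C.3, with the groups as coordinates, the left side is at least $(\mathbb Ee^{\theta\beta F}\,\mathbb Ee^{-\theta\beta F})^{1/\theta}$. ∎

**Proof of the upper bounds in Theorem 4.2.**

**Arbitrary width.** Fix an integer $m_0\ge\max\{3,1/\theta_0\}$. Apply Lemma C.2 to $\pm F$, and then Lemma C.4 $k-2$ times. For all integers $m\ge m_0$,
$$\Gamma_k(m^{-k}\log m)\le2(K+k)\,n/m.$$

Given $\lambda\le m_0^{-k}\log m_0$, take the largest $m$ with $m^{-k}\log m\ge\lambda$. Then $\lambda>(m+1)^{-k}\log(m+1)$, so $\log(e/\lambda)\le(k+1)\log(m+1)$. These two inequalities give $1/m\le4(\lambda/\log(e/\lambda))^{1/k}$. Consequently,
$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C_k\,n\,\psi(\lambda).\tag{6}$$
For the remaining $\lambda\le1$, the trivial bound $\lambda n$ implies (6) after enlarging $C_k$.

**Width at most $w$.** If $\lambda\ge1/\sigma_w$, Appendix A gives $\psi(\lambda)\le2\lambda^2\sigma_w^2/w$, so (6) suffices. Assume $\lambda\le1/\sigma_w$.

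Index the agents as in Definition 3.2, and split them into $\lceil n/w\rceil$ intervals of length at most $w$. Assign each source to the interval containing its largest reader. If that interval starts at $i$, then by (1) all readers of the source lie in the interval or in $N_d(i)$. So the sources of one interval have at most $2w$ readers in total.

Reveal the sources interval by interval, and let $Y$ be an increment of the Doob martingale of $F$. Given the past, $Y$ is centered and admissible on at most $2w$ agents. By (6) and (2), $\mathbb Ee^{|Y|/\sigma_w}\le2e^{4C_k}$. Expanding the exponential gives
$$\mathbb Ee^{\lambda Y}\le1+\lambda^2\sigma_w^2\,\mathbb Ee^{|Y|/\sigma_w}\le\exp\big(2e^{4C_k}\lambda^2\sigma_w^2\big).$$
Multiplying over the intervals proves the bound. Letting $\lambda\to0$ gives the variance bound. ∎

## D Proof of Optimality

**Lemma D.1.** For all $k\ge2$ and $v\ge1$, there are a read-$k$ family on $v$ agents and an admissible $F$ with
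$$\mathbb P(F-\mathbb EF\ge\sigma_v/40)\ge1/4.$$

*Proof.* If $\sigma_v<10$, take one fair bit. Otherwise set
$$m=\lfloor\sigma_v/10\rfloor\ge\sigma_v/20,\qquad b=m\log(ev),\qquad T=\lfloor b(v/m)^k\rfloor .$$

Choose the $T$ reader sets independently, each as the set of $k$ independent uniform draws from $[v]$. The number of reader sets contained in a fixed $m$-set is binomial with mean at most $b$. It is at least $3b$ with probability at most $e^{(e-1)b-3b}<e^{-b}$. There are at most $e^b$ sets of size $m$. So we can fix reader sets such that every $m$-set contains fewer than $3b$ of them, counted with multiplicity.

Let the sources be fair bits with sum $S$, and define
$$F(x)=\min\Big\{m,\ \min_{y:\,S(y)\le T/2}|R(x,y)|\Big\}.$$
This function is admissible by the triangle inequality. It vanishes with probability at least $1/2$, so $\mathbb EF\le m/2$. If $S(x)\ge T/2+3b$, then every $y$ in the minimum differs from $x$ in at least $3b$ sources, so $F(x)=m$.

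Finally, $b^2/T\le2(m/\sigma_v)^{k+1}\le1/500$. Every atom of $S$ has mass at most $T^{-1/2}$. Hence
$$\mathbb P(|S-T/2|<3b)\le7b/\sqrt T\le1/2.$$
By symmetry, $\mathbb P(F=m)\ge1/4$. ∎

**Proof of the lower bounds in Theorem 4.2.** For $v\le w$, let $F$ be the sum of $\lfloor n/v\rfloor$ independent copies of the function in Lemma D.1, placed on consecutive disjoint sets of agents. The width is at most $v$. Taking $v=w$ gives the variance bound.

We have $e^u-1-u\ge u_+^2/2$ for all real $u$. So each centered copy has moment generating function at least $1+\frac18(\lambda\sigma_v/40)^2$. If $\lambda\sigma_v\le1$, then for an absolute constant $c>0$,
$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\ge c\,\frac nv\,\lambda^2\sigma_v^2 .$$

If $\lambda\le1/\sigma_w$, take $v=w$. Otherwise take the largest $v$ with $\lambda\sigma_v\le1$. Then $v<w$ and $\lambda\sigma_v\ge1/2$. By (2), $1/v\ge\psi(1/\sigma_v)/2\ge\psi(\lambda)/2$. The right side is therefore at least $cn\psi(\lambda)/8$. ∎

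**Proof of Corollary 4.3.**

(a) Take $\lambda=a\varepsilon^k\log(e/\varepsilon)$ with $0<a\le1$. Then $\lambda\le\varepsilon$, so $\psi(\lambda)\le a^{1/k}\lambda\varepsilon$. Choose $a$ with $C_ka^{1/k}\le1/2$, and apply (6) and Markov's inequality.

For optimality, let $\varepsilon_v=\sigma_v/(80v)$. In the sum of copies above, all copies deviate together with probability at least $4^{-n/v}$. On this event, $F-\mathbb EF\ge\varepsilon_vn$. Moreover, $1/v\asymp_k\varepsilon_v^{k+1}\log(e/\varepsilon_v)$. As $v$ runs from $1$ to $n$, the numbers $\varepsilon_v$ decrease from $1/80$ to $\sigma_n/(80n)$, by a factor of at most two at each step. Choosing $v$ with $\varepsilon\le\varepsilon_v\le2\varepsilon$ proves the claim.

(b) If $k=o(\log n)$, then $(\varepsilon/15)^{k+1}n\to\infty$ for every fixed $\varepsilon>0$, and Theorem 4.1 applies.

Otherwise $k\ge\alpha\log n$ along a subsequence, for some $\alpha>0$. Along it, $\sigma_n\ge n^{1-2/(k+1)}\ge e^{-2/\alpha}n$. Lemma D.1 then gives a deviation of order $n$ with probability at least $1/4$. ∎

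## E Proof of the Weighted Inequality

**Proof of Theorem 4.5.** By scaling, take $\lambda=1$. We use induction on $k$.

**Base case.** For $k=1$, group the sources by their reader. The claim is then McDiarmid's bound $\log\mathbb Ee^{F-\mathbb EF}\le\frac18\sum_ic_i^2$ [2].

**Induction step.** Define $F_H$ with $c(\cdot)$ in place of cardinality. As in Lemma 5.1, $F\le F_H\le F+c(H)$ and $|F_H(x)-F_H(y)|\le c(R(x,y)\setminus H)$.

Let $H_0=\{i:c_i>1\}$. Replacing $F$ by $F_{H_0}$ costs at most $c(H_0)\le\sum_ic_i^{1+1/k}$ and removes these agents from the reader sets. Agents of weight zero can also be removed. So assume $0<c_i\le1$.

For integers $a\ge0$, let $I_a=\{i:2^{-k(a+1)}<c_i\le2^{-ka}\}$. Assign each source to one of its heaviest readers, and reveal the sources class by class. Given the past, the Doob increment $Y$ for $I_a$ is centered and satisfies the weighted condition. All readers of its sources have weight at most $2^{-ka}$.

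Repeat the proof of Lemma C.4 for $Y$, with $\theta=2^{-a}$ and $\beta=2^a$. Group the sources by their assigned reader, and open only agents in $I_a$. Since $\beta c_i\le1$ on $I_a$, we have $\log\mathbb Ee^{\beta c(H)}\le2c(I_a)$. Lemma C.3 and the induction hypothesis for $\pm\beta Y_H$ give
$$\log\mathbb Ee^{Y}\le\theta\log\mathbb Ee^{\beta(Y(X)-Y(X'))}\le2^{1-a}c(I_a)+2C_{k-1}\,2^{a/(k-1)}\sum_{i:\,c_i\le2^{-ka}}c_i^{k/(k-1)}.$$

Now sum over $a$. The first terms total at most $4\sum_ic_i^{1+1/k}$, because $2^{-a}\le2c_i^{1/k}$ on $I_a$. In the second terms, agent $i$ appears only when $2^a\le c_i^{-1/k}$. The geometric series bounds its contribution by a constant depending on $k$ times
$$c_i^{\frac k{k-1}-\frac1{k(k-1)}}=c_i^{1+1/k}.$$
This completes the induction. ∎
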